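# REALIZATION THEOREMS AND MINIMAL DISPLACEMENT FOR EXTRAGRADIENT ALGORITHMS ON INCONSISTENT SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operator $S$, a Landweber step followed by an extragradient step, on which several algorithms for split variational inequalities are built, in the case where the split problem has no solution. For any admissible step sizes, we show that every self-mapping of a bounded closed convex set which is sufficiently Lipschitz-close to the identity is the restriction of such an operator to an affine copy of the set, and that this copy attracts all orbits. The data can be a smooth strongly convex function and one bounded convex constraint. For problems with one such constraint and a fixed Landweber step, the worst minimal displacement of $S$ has exact order $\theta$, $\theta^2$ or $\theta^3$ as the normalized extragradient step $\theta$ tends to zero. These orders correspond to constrained, unconstrained monotone and unconstrained convex problems. We also construct a single convex problem in $\ell^2$ for which $S$ has positive minimal displacement at every admissible pair of step sizes.

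**Keywords.** Extragradient method; Hybrid method; Inconsistent problems; Minimal displacement; Split variational inequalities.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25, 65K15.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces and let $M\subset H_1$ be nonempty, closed and convex. Let $B:M\to H_1$ be monotone and $L$-Lipschitz, let $T:H_2\to H_2$ be nonexpansive, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The generalized split feasibility problem asks for a point of
$$
\mathcal D=\{z\in VI(M,B): Az\in F(T)\}, \tag{1.1}
$$
where $VI(M,B)=\{z\in M:\langle Bz,w-z\rangle\ge0\ \ \forall w\in M\}$ and $F(T)$ is the fixed point set of $T$. It contains the split variational inequality of Censor, Gibali and Reich [5] when the operator in $H_2$ is inverse strongly monotone.

In 2017, Tian and Jiang [19] combined a Landweber step with the extragradient step of Korpelevich [12]. For $\lambda\in(0,\|A\|^{-2})$ and $\delta\in(0,1/L)$, put
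$$
Y=P_M\big(I-\lambda A^*(I-T)A\big),\qquad Ey=P_M\big(y-\delta BP_M(y-\delta By)\big),\qquad S=S_{\lambda,\delta}=E\circ Y. \tag{1.2}
$$
They proved that, if $\mathcal D\neq\emptyset$, then $x_{n+1}=S_{\lambda_n,\delta_n}x_n$ converges weakly to a point of $\mathcal D$, provided that the step sizes stay in a compact part of the admissible range.

In 2019, Chidume and Nnakwe [7] inserted this operator into the hybrid method [15] and the shrinking projection method [17]. They treat finite families, but one member suffices here. Starting from $v_1=v$, put
$$
C_n=\{z:\|Sv_n-z\|\le\|v_n-z\|\},\qquad W_n=\{z:\langle z-v_n,v-v_n\rangle\le0\}.
$$
Their two algorithms are
$$
v_{n+1}=P_{C_n\cap W_n}v \tag{1.3}
$$
and
$$
v_{n+1}=P_{C_1\cap\dots\cap C_n}v. \tag{1.4}
$$

**Theorem 1.1.** ([7, Theorems 3.1 and 3.3]) *If $\mathcal D\ne\emptyset$, then both (1.3) and (1.4) converge strongly to $P_{\mathcal D}v$.*

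Problem (1.1) imposes two independent requirements on one point, so an arbitrarily small error in the data can make $\mathcal D$ empty. What does $S$ do in that case?

For related methods the answer is reassuring. Byrne's CQ algorithm [4] finds a least-squares solution when one exists, and inconsistent problems have a well-developed theory; see [6, 8]. The limit need not solve a variational problem [2], but the methods still converge to a compromise. The same holds for (1.2) if $E$ is replaced by a resolvent, or by a plain gradient step when $B$ is a gradient. The composition is then averaged, so its iterates converge weakly to a fixed point whenever there is one.

The extragradient step, however, is not nonexpansive. Gorbunov, Loizou and Gidel [10, Theorem 3.2] showed that it can increase the distance between two points, even for inverse strongly monotone $B$. Sanz-Serna and Zygalakis [16] had proved the corresponding fact for Runge's two-stage method and smooth convex functions, with an expansion of third order in the step size. These are the closest results known to us. They concern two points and one step, and leave the long-term behaviour undetermined.

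In this paper, we show that this small defect allows essentially arbitrary slow dynamics. We take $A=I$ and $T=P_Q$ with $Q$ bounded, closed and convex, and write $\theta=\delta L$. Let $j=1$ for general $M$ and $B$, let $j=2$ if $M$ is the whole space, and let $j=3$ if, in addition, $B$ is the gradient of a convex function.

1. Every self-mapping $f$ of a bounded closed convex subset of a Hilbert space with $\operatorname{Lip}(f-I)\le\gamma(\lambda)\theta^j$ is realized by some $S$ on an affine copy of the set which attracts all orbits (Theorem 3.1). The exponent $j$ is optimal.
2. For fixed $\lambda$ and small $\theta$, the supremum of $\inf_v\|v-Sv\|/\operatorname{diam}Q$ over all such problems has exact order $\theta^j$ (Theorem 3.2).
3. There is one convex problem in $\ell^2$ for which $\inf_v\|v-S_{\lambda,\delta}v\|>0$ for all admissible $\lambda$ and $\delta$ (Theorem 3.3). On it, (1.3) and (1.4) break down or diverge in norm from every starting point (Theorem 4.1).

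The technique of prescribing oracle values and then interpolating them comes from [18] and has been used to construct cycles of first-order methods [11]. The idea of separating the two evaluation points by a large common component of the operator appears in the two-point example of [16]. Here we interpolate along two nonlinear families of points at once and control all other orbits.

Section 2 collects the tools and Section 3 contains the main theorems. Section 4 applies them to the algorithms above, and Section 5 works out an example with explicit constants.

## 2. PRELIMINARIES

We write $\operatorname{Lip}(f)$ for the least Lipschitz constant of $f$. Following Goebel [9], the *minimal displacement* of a self-mapping $f$ is $\operatorname{disp}(f)=\inf_x\|x-f(x)\|$. Standard facts about projections and monotone operators can be found in [3].

**Definition 2.1.** Fix $L>0$. A problem (1.1) is of class $\mathcal P_1$ if $H_1=H_2=H$, $A=I$ and $T=P_Q$, where $Q\subset H$ is nonempty, bounded, closed and convex. It is of class $\mathcal P_2$ if moreover $M=H$. It is of class $\mathcal P_3$ if $M=H$ and $B=\nabla\psi$ for a convex function $\psi$.

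In these classes $\mathcal D=VI(M,B)\cap Q$, the admissible range is $\lambda\in(0,1)$, $\theta=\delta L\in(0,1)$, and
$$
Yv=P_M\big((1-\lambda)v+\lambda P_Qv\big).
$$

**Lemma 2.1.** *Let $H$ be a real Hilbert space, $\Omega\subset H$ nonempty, $g:\Omega\to H$ and $h>0$.*

(1) *If $\langle g(p)-g(p'),p-p'\rangle\ge h^{-1}\|g(p)-g(p')\|^2$ on $\Omega$, then $g$ has a monotone $h$-Lipschitz extension to $H$.*

(2) (Azagra, Le Gruyer and Mudarra [1, Theorem 2.4]) *If $\varphi:\Omega\to\mathbb R$ satisfies*
$$
\varphi(p)-\varphi(p')-\langle g(p'),p-p'\rangle\ge\tfrac1{2h}\|g(p)-g(p')\|^2\qquad(p,p'\in\Omega),
$$
*then some convex function on $H$ has an $h$-Lipschitz gradient that extends $g$.*

Part (1) is Kirszbraun's theorem applied to the nonexpansive mapping $I-2g/h$.

**Lemma 2.2.** (Lin and Sternfeld [13]) *Every noncompact closed convex subset $K$ of a Banach space admits a Lipschitz mapping $g:K\to K$ with $\operatorname{disp}(g)>0$.*

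**Lemma 2.3.** *For a problem of class $\mathcal P_j$, we have $\operatorname{Lip}(E)\le1+3\theta^j$.*

*Proof.* Let $y,y'\in M$, $u=P_M(y-\delta By)$ and $u'=P_M(y'-\delta By')$. Put
$$
w=y-y',\qquad a=\delta(By-By'),\qquad b=\delta(Bu-Bu').
$$
Then $\|a\|\le\theta\|w\|$, and monotonicity gives $\|u-u'\|\le\|w-a\|\le\sqrt2\|w\|$. Hence $\|b\|\le\sqrt2\,\theta\|w\|$. Since $\|Ey-Ey'\|\le\|w-b\|$, the case $j=1$ follows.

If $M=H$, then $u-u'=w-a$, so
$$
\|Ey-Ey'\|^2=\|w\|^2-2\langle b,u-u'\rangle-2\langle a,b\rangle+\|b\|^2. \tag{2.1}
$$
For $j=2$, monotonicity bounds this by $(1+5\theta^2)\|w\|^2$. For $j=3$, the Baillon–Haddad theorem gives $\langle b,u-u'\rangle\ge\|b\|^2/\theta$. Then (2.1) is at most
$$
\|w\|^2+2\|a\|\|b\|-\|b\|^2/\theta\le\|w\|^2+\theta\|a\|^2\le(1+\theta^3)\|w\|^2.\qquad\square
$$

**Definition 2.2.** Let $Z$ be a real Hilbert space and $h>0$. A nonempty bounded set $\Gamma\subset Z\times Z$ is *$h$-admissible* if, for some $\nu>0$,
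$$
\langle g-g',p-p'\rangle\ge\nu\|p-p'\|^2+h^{-1}\|g-g'\|^2\qquad\forall(p,g),(p',g')\in\Gamma. \tag{2.2}
$$
It is *symmetric* if $\langle g,p'\rangle=\langle g',p\rangle$ for all such pairs.

The next lemma joins two unrelated admissible sets by means of one extra coordinate.

**Lemma 2.4.** *Let $\Gamma_0$ and $\Gamma_1$ be $h$-admissible. There is $d_0>0$ with the following property. Whenever $s_0-s_1=d\ge d_0$ and $c_0-c_1=hd/2$, there is a strongly monotone $2h$-Lipschitz mapping $G$ on $Z\times\mathbb R$ such that*
$$
G(p,s_i)=(g,c_i)\qquad\forall(p,g)\in\Gamma_i,\ i=0,1.
$$
*If both sets are symmetric, then $G$ can be taken to be the gradient of a strongly convex function.*

*Proof.* Choose $\nu\le h/8$ so that (2.2) holds for both sets. For $(p,g)\in\Gamma_i$ write $\bar p=(p,s_i)$ and $\bar g=(g,c_i)$, and let $\Delta$ denote the difference between two such points. Below, $R$ denotes constants depending only on $\Gamma_0$, $\Gamma_1$ and $h$.

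For two points with the same index $i$, the lifted points satisfy (2.2). For different indices,
$$
\langle\Delta\bar g,\Delta\bar p\rangle-\nu\|\Delta\bar p\|^2-h^{-1}\|\Delta\bar g\|^2\ge\Big(\frac12-\frac18-\frac14\Big)hd^2-R.
$$
So (2.2) holds for all lifted points if $d$ is large. Put $\tilde g=\bar g-\nu\bar p$. Since $\langle\Delta\bar g,\Delta\bar p\rangle\ge\nu\|\Delta\bar p\|^2$, we have $\|\Delta\tilde g\|\le\|\Delta\bar g\|$. Therefore $\langle\Delta\tilde g,\Delta\bar p\rangle\ge h^{-1}\|\Delta\tilde g\|^2$. Extend $\tilde g$ by Lemma 2.1(1) and add $\nu I$ to obtain $G$.

In the symmetric case, define $\varphi(\bar p)=\frac12\langle g,p\rangle+k_i$, where $k_0=\frac12(c_0+c_1)d$ and $k_1=0$. Put
$$
D=\varphi(\bar p)-\varphi(\bar p')-\langle\bar g',\bar p-\bar p'\rangle.
$$
For equal indices, symmetry gives $D=\frac12\langle\Delta\bar g,\Delta\bar p\rangle$. For different indices, in either order,
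$$
D\ge\tfrac12(c_0-c_1)d-R=\tfrac14hd^2-R,\qquad
\tfrac\nu2\|\Delta\bar p\|^2+\tfrac1{2h}\|\Delta\bar g\|^2\le\tfrac3{16}hd^2+R.
$$
Thus, for large $d$ and all pairs,
$$
D-\tfrac\nu2\|\Delta\bar p\|^2\ge\tfrac1{2h}\|\Delta\bar g\|^2\ge\tfrac1{2h}\|\Delta\tilde g\|^2.
$$
This is the hypothesis of Lemma 2.1(2) for $\varphi-\frac\nu2\|\cdot\|^2$ and $\tilde g$. Add $\frac\nu2\|\cdot\|^2$ to the resulting function. $\square$

## 3. MAIN RESULTS

### 3.1. Realization of mappings close to the identity.

**Theorem 3.1.** *For each $\lambda\in(0,1)$ there is $\gamma=\gamma(\lambda)\in(0,1)$ with the following property. Let $j\in\{1,2,3\}$ and $\theta=\delta L\in(0,1)$. Let $K$ be a nonempty bounded closed convex subset of a real Hilbert space $X$, and let $f:K\to K$ satisfy*
$$
\operatorname{Lip}(f-I)\le\gamma\theta^j.
$$
*Put $H=X\times X\times\mathbb R$ and $Q=K\times\{0\}\times\{0\}$. Then there are a problem of class $\mathcal P_j$ with these $H$ and $Q$ and with $B$ strongly monotone, and numbers $\varepsilon>0$ and $\sigma<0$, such that the following statements hold. Here*
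$$
\Phi\xi=(\xi,\varepsilon\xi,\sigma),\qquad\pi(p_1,p_2,s)=P_Kp_1,\qquad r(v)=\|v-\Phi\pi v\|,\qquad q=1-\lambda/2.
$$

(1) $S\Phi\xi=\Phi f(\xi)$ *for all $\xi\in K$.*

(2) $r(Sv)\le q\,r(v)$ *and* $\|\pi Sv-f(\pi v)\|\le q\,r(v)$ *for all $v\in H$.*

(3) $F(S)=\Phi(F(f))$ *and* $\operatorname{disp}(S)\ge\frac\lambda2\operatorname{disp}(f)$.

(4) $VI(M,B)$ *is a singleton and* $\mathcal D=\emptyset$.

*Proof.* Put $h=h_0\theta$, where $h_0=h_0(\lambda)\le1/3$ is so small that the finitely many inequalities required below hold for all $0<h\le h_0$. The symbol $o(1)$ denotes a quantity that depends only on $\lambda$ and $h$ and tends to $0$ with $h$. Define $\kappa$ and $\omega$ as follows.

| $j$ | $\kappa$ | $\omega$ |
|---|---|---|
| 1 | $h/20$ | $h/4$ |
| 2 | $\lambda h^2/64$ | $\lambda h/8$ |
| 3 | $h^3/200$ | $h^2/8$ |

Set $\varepsilon=\omega/\lambda$, $\varepsilon'=(1-\lambda)\varepsilon$ and $\gamma=\lambda h_0^3/200$. Then $V=f-I$ is $\kappa$-Lipschitz.

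Let $Z=X\times X$ and $J(p_1,p_2)=(p_2,-p_1)$. For $\xi\in K$, define
$$
y(\xi)=(\xi,\varepsilon'\xi),\qquad t(\xi)=(f(\xi),\varepsilon f(\xi)),
$$
so that
$$
y(\xi)-t(\xi)=(-V\xi,\,-\omega\xi-\varepsilon V\xi). \tag{3.1}
$$

**Step 1.** We find a number $\beta\in[0,h]$, an orthogonal projection $\Pi$ of $Z$, and mappings $u,g_0,g_1:K\to Z$ such that
$$
u=\Pi(y-g_0-\beta Jy),\qquad g_1+\beta Ju=y-t, \tag{3.2}
$$
and the sets
$$
\Gamma_0=\{(y(\xi),g_0(\xi)):\xi\in K\},\qquad\Gamma_1=\{(u(\xi),g_1(\xi)):\xi\in K\}
$$
are $h$-admissible. We shall have $\Pi=I$ for $j=2,3$ and $\beta=0$ for $j=1,3$. For $j=3$, both sets will be symmetric.

All components of these mappings will be linear combinations of $\xi$ and $V\xi$, hence bounded and Lipschitz. For $\xi,\xi'\in K$, write $x=\xi-\xi'$ and $z=V\xi-V\xi'$, so that $\|z\|\le\kappa\|x\|$. It suffices to bound
$$
\Lambda_0=\langle\Delta g_0,\Delta y\rangle-h^{-1}\|\Delta g_0\|^2,\qquad\Lambda_1=\langle\Delta g_1,\Delta u\rangle-h^{-1}\|\Delta g_1\|^2
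$$
from below by positive multiples of $\|x\|^2$.

*Case $j=1$.* Let $\Pi$ be the projection onto $\{(\zeta,-\zeta):\zeta\in X\}$. Put $g_0=\frac h2y$ and $g_1=y-t$. Then (3.2) holds with
$$
u(\xi)=\rho\,(\xi,-\xi),\qquad\rho=\tfrac12(1-\tfrac h2)(1-\varepsilon')=\tfrac12+o(1).
$$
We have $\Lambda_0=\frac h4\|\Delta y\|^2\ge\frac h4\|x\|^2$. By (3.1),
$$
\Lambda_1=\rho\big(\omega\|x\|^2-(1-\varepsilon)\langle x,z\rangle\big)-h^{-1}\big(\|z\|^2+\|\omega x+\varepsilon z\|^2\big)
\ge\Big(\frac1{10}-\frac1{400}-\frac1{16}+o(1)\Big)h\|x\|^2.
$$
The coefficient is positive for small $h$.

*Case $j=2$.* Put $\beta=\omega/(1-h/2)$ and
$$
u(\xi)=\Big((1-\tfrac h2)\xi,\ -\frac{V\xi+\kappa\xi}{\beta}\Big).
$$
Solving (3.2) gives
$$
g_0(\xi)=\Big((\tfrac h2-\beta\varepsilon')\xi,\ (\varepsilon'+\beta)\xi+\frac{V\xi+\kappa\xi}\beta\Big),\qquad g_1(\xi)=(\kappa\xi,-\varepsilon V\xi).
$$
Here $\varepsilon'+\beta=(\frac18+o(1))h$ and $2\kappa/\beta\le h/4$. The second component of $\Delta g_0$ therefore has norm at most $(\frac38+o(1))h\|x\|$. Consequently,
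$$
\Lambda_0\ge\Big(\frac12-\frac14-\frac9{64}+o(1)\Big)h\|x\|^2.
$$
Since $\varepsilon/\beta\le1/\lambda$ and $\kappa/h=o(1)$, we also have
$$
\Lambda_1=\kappa(1-\tfrac h2)\|x\|^2+\frac\varepsilon\beta\langle z,z+\kappa x\rangle-h^{-1}\big(\kappa^2\|x\|^2+\varepsilon^2\|z\|^2\big)\ge(1+o(1))\kappa\|x\|^2.
$$

*Case $j=3$.* For $\mathbf a=(a_1,a_2)\in\mathbb R^2$, write $\mathbf a\xi=(a_1\xi,a_2\xi)$. Let
$$
\mathbf a=(1,\varepsilon'),\qquad\mathbf b=(1,\varepsilon),\qquad\mathbf n=(-\varepsilon',1),\qquad\mathbf m=(1-\tfrac h2)\mathbf a-\tfrac h4\mathbf n.
$$
Then $\mathbf a\cdot\mathbf n=0$, $|\mathbf a|=|\mathbf n|\ge1$ and $\mathbf b\cdot\mathbf n=\omega$. Since $\varepsilon=h^2/(8\lambda)$,
$$
\rho:=\mathbf b\cdot\mathbf m=1+o(1),\qquad\tau:=(\mathbf a-\mathbf b)\cdot\mathbf m=\omega\big(\tfrac h4-(1-\tfrac h2)\varepsilon'\big)=\big(\tfrac1{32}+o(1)\big)h^3.
$$
Define $u(\xi)=\mathbf m\xi+\frac\rho\omega\mathbf nV\xi$. Solving (3.2) gives
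$$
g_0(\xi)=\tfrac h2\mathbf a\xi+\mathbf n\Big(\frac h4\xi-\frac\rho\omega V\xi\Big),\qquad g_1(\xi)=(\mathbf a-\mathbf b)\xi-\mathbf bV\xi.
$$
Hence
$$
\begin{aligned}
\langle g_0(\xi),y(\xi')\rangle&=\tfrac h2|\mathbf a|^2\langle\xi,\xi'\rangle,\\
\langle g_1(\xi),u(\xi')\rangle&=\tau\langle\xi,\xi'\rangle-\rho\big(\langle\xi,V\xi'\rangle+\langle V\xi,\xi'\rangle+\langle V\xi,V\xi'\rangle\big).
\end{aligned}
$$
Both expressions are symmetric in $\xi$ and $\xi'$, so both sets are symmetric. Using $\kappa/\omega=h/25$, we obtain
$$
\Lambda_0=|\mathbf a|^2\Big(\frac h4\|x\|^2-\frac1h\Big\|\frac h4x-\frac\rho\omega z\Big\|^2\Big)\ge\Big(\frac14-\Big(\frac{29}{100}\Big)^2+o(1)\Big)h\|x\|^2 \tag{3.3}
$$
and
$$
\begin{aligned}
\Lambda_1&=\tau\|x\|^2-2\rho\langle x,z\rangle-\rho\|z\|^2-h^{-1}\big(\|z\|^2+\|\omega x+\varepsilon z\|^2\big)\\
&\ge\Big(\frac1{32}-\frac1{100}-\frac1{64}+o(1)\Big)h^3\|x\|^2.
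\end{aligned} \tag{3.4}
$$
Both coefficients are positive for small $h$. This completes Step 1.

**Step 2.** We define $B$ and $M$ and prove (1).

Let $d$ be large. Put $c_0=d$ for $j=2,3$, and $c_0=(1+h/4)d$ for $j=1$. In all cases, put
$$
c_1=c_0-hd/2,\qquad\sigma=-c_1/\lambda,\qquad s_0=(1-\lambda)\sigma,\qquad s_1=s_0-d.
$$
Note that $\sigma<0$ and $s_0-c_1=\sigma$. Let $G$ be given by Lemma 2.4, as a gradient if $j=3$, and define
$$
\delta B(p,s)=G(p,s)+(\beta Jp,0).
$$
This mapping is strongly monotone and $3h$-Lipschitz. Since $3h\le\theta$, the mapping $B$ is $L$-Lipschitz. Take $M=H$ for $j=2,3$, and
$$
M=\{(p,s):\|p-\Pi p\|\le s-s_1\}\qquad\text{for }j=1.
$$

We claim that, for each $\xi\in K$, the points $(y,s_0)$ and $(t,\sigma)$ belong to $M$, and
$$
P_M\big((y,s_0)-\delta B(y,s_0)\big)=(u,s_1). \tag{3.5}
$$
For $j=2,3$, this follows from (3.2) and $s_0-c_0=s_1$.

For $j=1$, we have $s_0-s_1=d$ and $\sigma-s_1=hd/4$. Since $y$ and $t$ are bounded on $K$, both points lie in $M$ when $d$ is large. Also $(u,s_1)\in M$, and
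$$
(y,s_0)-\delta B(y,s_0)-(u,s_1)=(w,-hd/4),\qquad w=(I-\Pi)(y-g_0).
$$
For large $d$ we have $\|w\|\le hd/4$ on $K$. Then, for $(p,s)\in M$,
$$
\langle w,p-u\rangle-\tfrac{hd}4(s-s_1)=\langle w,p-\Pi p\rangle-\tfrac{hd}4(s-s_1)\le0.
$$
This proves (3.5).

Now $P_Q\Phi\xi=(\xi,0,0)$, so $Y\Phi\xi=(y,s_0)$. By (3.5) and (3.2),
$$
S\Phi\xi=P_M\big(y-g_1-\beta Ju,\ s_0-c_1\big)=(t,\sigma)=\Phi f(\xi).
$$

**Step 3.** We prove (2).

Lemma 2.3, with $3h$ in place of $\theta$, gives $\operatorname{Lip}(E)\le1+9h$. Put $k=(1-\lambda)\operatorname{Lip}(E)$. Since $\varepsilon=o(1)$, for small $h$ we have
$$
(1+\varepsilon)k\le q. \tag{3.6}
$$
The points $v$ and $\Phi\pi v$ have the same projection onto $Q$. Hence $\|Yv-Y\Phi\pi v\|\le(1-\lambda)r(v)$, and (1) yields
$$
\|Sv-\Phi f(\pi v)\|\le k\,r(v). \tag{3.7}
$$

Next, let $v=(p_1,p_2,s)$ and $\zeta\in K$. Both $\|p_1-\pi v\|$ and $\|\pi v-\zeta\|$ are at most $\|p_1-\zeta\|$. From the decomposition
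$$
v-\Phi\pi v=(p_1-\pi v,\ p_2-\varepsilon\zeta,\ s-\sigma)+(0,\varepsilon(\zeta-\pi v),0),
$$
we obtain
$$
\|\pi v-\zeta\|\le\|v-\Phi\zeta\|,\qquad r(v)\le(1+\varepsilon)\|v-\Phi\zeta\|. \tag{3.8}
$$
Apply (3.8) to the point $Sv$ with $\zeta=f(\pi v)$. Together with (3.6) and (3.7), this gives (2).

**Step 4.** We prove (3) and (4).

Put $a=\|v-\Phi f(\pi v)\|$. By (3.6)–(3.8),
$$
a\le\|v-Sv\|+k\,r(v)\le\|v-Sv\|+qa.
$$
Therefore
$$
\|\pi v-f(\pi v)\|\le a\le\frac2\lambda\|v-Sv\|.
$$
This proves the bound on $\operatorname{disp}(S)$. If $Sv=v$, it shows that $\pi v\in F(f)$ and $v=\Phi\pi v$. The reverse inclusion in (3) follows from (1).

Since $B$ is strongly monotone and Lipschitz, $VI(M,B)$ is a singleton. A point of $\mathcal D$ would lie in $Q\cap F(S)$. This is impossible, because the last coordinate equals $0$ on $Q$ and $\sigma\ne0$ on $F(S)$. $\square$

**Remark 3.1.** The exponent $j$ cannot be lowered. Take $K=[0,1]$ and $f(\xi)=\xi+\kappa\xi(1-\xi)$ with $0<\kappa\le1$. Then $\operatorname{Lip}(f-I)=\kappa$ and $\operatorname{Lip}(f)=1+\kappa$. As $\Phi$ is a similarity and $Y$ is nonexpansive, statement (1) and Lemma 2.3 force $\kappa\le3\theta^j$.

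### 3.2. The order of the minimal displacement.

Let $\mu_j(\lambda,\theta)$ be the supremum of $\operatorname{disp}(S)/\operatorname{diam}Q$ over all problems of class $\mathcal P_j$, in all real Hilbert spaces, with $\operatorname{diam}Q>0$.

**Theorem 3.2.** *For each $\lambda\in(0,1)$ there is $c(\lambda)>0$ such that, for $j=1,2,3$,*
$$
c(\lambda)\,\theta^j\le\mu_j(\lambda,\theta)\le3\theta^j\qquad\text{whenever }3\theta^j\le\lambda.
$$
*The lower bound holds for all $\theta\in(0,1)$, even among problems in $\ell^2$ with $B$ strongly monotone.*

*Proof.* For the upper bound, we adapt the usual contraction argument [9]. Put $k=1+3\theta^j$. Then $k(1-\lambda)\le1-\lambda^2<1$, so $\tau_0=(1-1/k)/\lambda<1$. Fix $z\in Q$ and $\tau\in(\tau_0,1)$. By Lemma 2.3, the mapping
$$
v\mapsto EP_M\big((1-\lambda)v+\lambda(1-\tau)P_Qv+\lambda\tau z\big)
$$
has Lipschitz constant at most $k(1-\lambda\tau)<1$. Its fixed point $v$ satisfies
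$$
\|v-Sv\|\le k\lambda\tau\|P_Qv-z\|\le k\lambda\tau\operatorname{diam}Q.
$$
Letting $\tau\downarrow\tau_0$ gives $\operatorname{disp}(S)\le(k-1)\operatorname{diam}Q$.

For the lower bound, let $K$ be the closed unit ball of $\ell^2$ and fix $g$ as in Lemma 2.2. Put
$$
f=(1-\tau)I+\tau g,\qquad\tau=\frac{\gamma\theta^j}{1+\operatorname{Lip}(g)}.
$$
Then $f$ maps $K$ into $K$, $\operatorname{Lip}(f-I)\le\gamma\theta^j$ and $\operatorname{disp}(f)=\tau\operatorname{disp}(g)$. Theorem 3.1 gives a problem with $\operatorname{diam}Q=2$ and $\operatorname{disp}(S)\ge\frac\lambda2\tau\operatorname{disp}(g)$. $\square$

**Corollary 3.1.** *Let $3\theta\le\lambda$, and let $K$, $H$ and $Q$ be as in Theorem 3.1. Then $S$ has a fixed point for every problem of class $\mathcal P_1$ with these $H$ and $Q$ if and only if $K$ is compact. The same equivalence holds for $\mathcal P_2$ and $\mathcal P_3$.*

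*Proof.* If $K$ is not compact, the construction in the preceding proof applies to $K$ and gives a problem of class $\mathcal P_3$ with $\operatorname{disp}(S)>0$.

Suppose that $K$ is compact. For $z\in Q$, the mapping $v\mapsto EP_M((1-\lambda)v+\lambda z)$ is a contraction with constant $1-\lambda^2$. Its fixed point $\Psi z$ depends continuously on $z$. Schauder's theorem gives $z\in Q$ with $z=P_Q\Psi z$, and then $S\Psi z=\Psi z$. $\square$

### 3.3. One problem for all step sizes.

The problems above depend on $\lambda$ and $\delta$, so one might hope to restore a fixed point by changing the step sizes. This is not always possible.

**Theorem 3.3.** *Let $\eta>0$. There exist a strictly convex function $\psi:\ell^2\to\mathbb R$ with $1$-Lipschitz gradient and minimizer $0$, and a nonempty closed convex set $Q\subset\{v:\|v\|\le\eta\}$, with the following property. For the corresponding problem of class $\mathcal P_3$ with $L=1$, the number $\operatorname{disp}(S_{\lambda,\delta})$ is bounded away from zero as $(\lambda,\delta)$ ranges over any compact subset of $(0,1)^2$.*

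*Proof.* **Step 1.** Positive minimal displacement persists under small changes of the step sizes.

Consider a problem of class $\mathcal P_3$ with $L=1$, $B0=0$ and $Q\subset\{\|v\|\le R\}$. For $y\in H$, put $a=\delta By$ and $b=\delta B(y-a)$. Then $\|a-b\|\le\|a\|$, and (2.1) with $y'=0$ gives
$$
\|Ey\|^2\le\|y\|^2+\|a-b\|^2-\|a\|^2\le\|y\|^2.
$$
Hence $\|Sv\|\le(1-\lambda)\|v\|+\lambda R$. It follows that $\|v-Sv\|\ge\lambda$ whenever $\|v\|\ge R+1$.

On the ball $\|v\|\le R+1$, the mapping $(\lambda,\delta)\mapsto S_{\lambda,\delta}v$ is Lipschitz uniformly in $v$. Thus, if $\operatorname{disp}(S_{\lambda,\delta})$ is positive at one pair of step sizes, it is bounded away from zero on a neighbourhood of that pair.

**Step 2.** We choose countably many problems.

For each pair in $(0,1)^2$, Theorem 3.2 provides a strongly convex problem of class $\mathcal P_3$ in $\ell^2$ with positive minimal displacement. After a translation and the addition of a constant, its function has minimum value $0$ at the origin. By Step 1 and the Lindelöf property, there are problems $(\psi_i,Q_i)$, $i\ge1$, and open sets $U_i$ covering $(0,1)^2$, such that the minimal displacement of the $i$-th problem is bounded away from zero on $U_i$.

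For $a>0$, replacing $(\psi_i,Q_i)$ by $(a^2\psi_i(\cdot/a),\,aQ_i)$ preserves the Lipschitz constant of the gradient and replaces $S$ by $aS(\cdot/a)$. We may therefore assume that $Q_i\subset\{\|v\|\le2^{-i}\eta\}$.

**Step 3.** We take the direct sum.

On the Hilbert sum of the spaces, which is isometric to $\ell^2$, put
$$
\psi(v)=\sum_i\psi_i(v_i),\qquad Q=\prod_iQ_i.
$$
Since $0\le\psi_i\le\frac12\|\cdot\|^2$, the function $\psi$ is finite and has minimizer $0$. It is strictly convex, and
$$
0\le\psi(v+w)-\psi(v)-\sum_i\langle\nabla\psi_i(v_i),w_i\rangle\le\tfrac12\|w\|^2.
$$
Hence $\nabla\psi=(\nabla\psi_i)_i$, which is $1$-Lipschitz. The set $Q$ is closed and convex and lies in the ball of radius $\eta$.

Both $\nabla\psi$ and $P_Q$ act componentwise, and so does $S_{\lambda,\delta}$. Its minimal displacement is therefore at least that of each component. Since finitely many $U_i$ cover any compact set, the proof is complete. $\square$

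**Remark 3.2.** This problem is consistent up to the prescribed error $\eta$. Its natural relaxations are also solvable: $\psi$ has a unique minimizer over $Q$, and $\psi+\alpha\operatorname{dist}(\cdot,Q)^2$ has a unique minimizer for every $\alpha>0$. If $E$ is replaced by the gradient step $I-\delta\nabla\psi$, the composition is averaged and leaves the ball of radius $\eta$ invariant. It then has a fixed point, and both (1.3) and (1.4) converge strongly [15, 17]. The failure is thus caused by the extrapolation alone.

## 4. APPLICATIONS

We now return to the algorithms of Section 1. We say that (1.3) or (1.4) *breaks down* if the set onto which it projects is empty at some step.

**Theorem 4.1.** *Consider the problem of Theorem 3.3 and any starting point.*

(1) *If $(\lambda_n,\delta_n)$ stays in a compact subset of $(0,1)^2$, then the sequence $x_{n+1}=S_{\lambda_n,\delta_n}x_n$ satisfies $\inf_n\|x_{n+1}-x_n\|>0$.*

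(2) *For every $(\lambda,\delta)\in(0,1)^2$, each of (1.3) and (1.4) either breaks down or satisfies*
$$
\|v_n-v\|\ge\tfrac12\operatorname{disp}(S)\sqrt{n-1}\to\infty.
$$

*Proof.* Part (1) follows directly from Theorem 3.3. In both algorithms of part (2), we have $v_{n+1}\in C_n\cap W_n$. For (1.4), the inclusion in $W_n$ holds because $v_n$ is the projection of $v$ onto a convex set containing $v_{n+1}$. These inclusions give
$$
\|v_n-Sv_n\|\le2\|v_{n+1}-v_n\|,\qquad\|v_{n+1}-v\|^2\ge\|v_n-v\|^2+\|v_{n+1}-v_n\|^2. \tag{4.1}
$$
Summing over $n$ proves (2). $\square$

The two algorithms have the same limit when $\mathcal D\ne\emptyset$. Without this assumption they behave differently, already in finite dimensions.

**Theorem 4.2.** (1) *For any problem (1.1), if the sequence (1.4) is well defined and bounded, then it converges strongly to a fixed point of $S$.*

(2) *For all $\lambda,\theta\in(0,1)$, there are a problem of class $\mathcal P_3$ in $\mathbb R^5$ and a point $v$ for which the sequence (1.3) is well defined and bounded and its set of cluster points is a circle.*

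*Proof.* (1) For $m>n$, nestedness gives $\|v_m-v_n\|^2\le\|v_m-v\|^2-\|v_n-v\|^2$. So a bounded sequence is Cauchy. By (4.1) and the continuity of $S$, its limit is a fixed point.

(2) Let $K$ be the closed unit disc in $X=\mathbb C$. Choose a Lipschitz function $\alpha:[0,1]\to[0,\pi/2]$ equal to $0$ on $[0,\frac12]$ and to $\pi/2$ on $[\frac34,1]$. Define
$$
U(\xi)=\begin{cases}1+4(\xi-|\xi|),&|\xi|\le\frac14,\\ e^{i\alpha(|\xi|)}\,\xi/|\xi|,&\frac14\le|\xi|\le1.\end{cases}
$$
Then $U$ is Lipschitz, $|U|\le1$, and $U=1$ on $[0,\frac12]$. Put
$$
V\xi=2a(1-|\xi|)U(\xi),\qquad f=I+V.
$$
For small $a\in(0,\frac12)$, the mapping $f$ sends $K$ into $K$ and satisfies the hypothesis of Theorem 3.1 with $j=3$. Take the resulting problem and $v=\Phi0$.

The mapping $\Phi$ is a similarity of $X$ onto an affine plane. If $v_n\in\Phi(K)$, then the normals of $C_n$ and $W_n$ are parallel to this plane, so the projection of $v$ onto $C_n\cap W_n$ lies in the plane. Therefore $v_n=\Phi\xi_n$, where $\{\xi_n\}$ is generated by (1.3) for $f$ from $\xi_1=0$, as long as $\xi_n\in K$. We now work in $X$ and write $\ell_n=|\xi_n|$.

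We claim by induction that $\ell_n<1$, and that either $\xi_n\in[0,\frac12]$ or $\ell_n>\frac12$. Assume this for $n$. Then $|V\xi_n|=2a(1-\ell_n)$ and $\langle V\xi_n,\xi_n\rangle\ge0$. Hence $\xi_n+\frac12V\xi_n\in C_n\cap W_n$. So $\xi_{n+1}$ exists and, by (4.1),
$$
\ell_n^2+a^2(1-\ell_n)^2\le\ell_{n+1}^2,\qquad\ell_{n+1}\le\ell_n+a(1-\ell_n)<1. \tag{4.2}
$$
If $\xi_n\in[0,\frac12]$, then $\xi_{n+1}=\xi_n+\frac12V\xi_n$ is a positive real number. Otherwise $\ell_{n+1}>\frac12$. This proves the claim, and (4.2) shows that $\ell_n\uparrow1$.

Once $\ell_n\ge\frac34$, the two normals are orthogonal, and the projection is the corner point
$$
\xi_{n+1}=\xi_n+\tfrac12V\xi_n=\xi_n\Big(1+i\,\frac{a(1-\ell_n)}{\ell_n}\Big).
$$
The first inequality in (4.2) is then an equality, which gives $1-\ell_{n+1}\ge\ell_n(1-\ell_n)$. Since $1-\ell_n\to0$, the product of these $\ell_n$ is zero, and so $\sum(1-\ell_n)=\infty$. The increments $\arctan(a(1-\ell_n)/\ell_n)$ of the argument are thus positive, tend to zero and have infinite sum. Every point of the unit circle is therefore a cluster point, and there are no others. $\square$

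**Remark 4.1.** The Cauchy estimate [7, (3.10)] uses $v_m\in W_n$ for all $m>n$. This holds for (1.4), but Theorem 4.2 shows that it does not follow from the definition of (1.3). Theorem 1.1 is unaffected, since for $\mathcal D\ne\emptyset$ one can use the weak cluster point argument of [15].

**Theorem 4.3.** *Let $\lambda,\theta\in(0,1)$ and let $K\subset\mathbb R^d$ be nonempty, compact and convex.*

(1) *Let $\varphi_t$ be the semiflow of a Lipschitz vector field on $K$ whose forward trajectories stay in $K$. For every sufficiently small $t>0$, the conclusions of Theorem 3.1 hold for $f=\varphi_t$ and a problem of class $\mathcal P_3$ in $\mathbb R^{2d+1}$.*

(2) *For every nonempty closed set $N\subset K$, there is a problem of class $\mathcal P_3$ in $\mathbb R^{2d+1}$ for which $F(S)$ is similar to $N$.*

*Proof.* If the vector field is $\ell$-Lipschitz, Gronwall's inequality gives $\operatorname{Lip}(\varphi_t-I)\le e^{\ell t}-1$. This proves (1).

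For (2), fix $z\in N$ and put $f(\xi)=\xi+a\operatorname{dist}(\xi,N)(z-\xi)$. For small $a>0$, this is a self-mapping of $K$ with $F(f)=N$ and $\operatorname{Lip}(f-I)\le2a\operatorname{diam}K$. Apply Theorem 3.1. $\square$

For example, the Lorenz system [14] has a forward invariant ball. Its time-$t$ mapping, for small $t$, therefore governs the algorithm of Tian and Jiang on a globally attracting set for some strongly convex problem in $\mathbb R^7$. In $\mathbb R^3$, the fixed points of $S$ can form a Cantor set.

## 5. A NUMERICAL EXAMPLE

We evaluate the construction for $j=3$ at specific parameters. All numbers come from the formulas of Section 3, and no simulation is involved.

**Example 5.1.** Let $\lambda=1/2$, $\theta=1/5$ and $h=1/10$. Then
$$
\kappa=5\cdot10^{-6},\qquad\omega=\varepsilon'=\tfrac1{800},\qquad\varepsilon=\tfrac1{400},\qquad\mathbf m=(0.95003125,\,-0.0238125).
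$$
Hence $0<\rho<0.95$ and $\tau=2.9765625\cdot10^{-5}$. The identities in (3.3) and (3.4) give
$$
\Lambda_0\ge(0.025-10\cdot0.0288^2)\|x\|^2\ge0.016\|x\|^2
$$
and
$$
\Lambda_1\ge(2.976-0.951-1.563)\cdot10^{-5}\|x\|^2\ge4\cdot10^{-6}\|x\|^2.
$$
Since $\beta=0$, the mapping $\delta B$ is Lipschitz with constant $2h=\theta$. Lemma 2.3 gives $\operatorname{Lip}(E)\le1.024$, so (3.6) holds with $q=3/4$. The conclusions of Theorem 3.1 are therefore valid whenever $\operatorname{Lip}(f-I)\le5\cdot10^{-6}$.

Take the rotation $f(\xi)=e^{i\kappa}\xi$ of the unit disc. The resulting operator $S$ on $\mathbb R^5$ has the single fixed point $\Phi0$. For $x_{n+1}=Sx_n$, Theorem 3.1(2) gives
$$
r(x_{n+1})\le q^nr(x_1),\qquad|\pi x_{n+1}-e^{i\kappa}\pi x_n|\le q^nr(x_1).
$$
Thus $e^{-i(n-1)\kappa}\pi x_n$ converges to a point $\zeta$ with $|\zeta-\pi x_1|\le3r(x_1)$. On the nonempty open set where $|\pi x_1|>3r(x_1)$, we have $\zeta\ne0$. Since $\kappa/2\pi$ is irrational, each such orbit accumulates on a whole circle. One revolution takes about $1.26\cdot10^6$ iterations, so a short experiment could easily mistake this motion for convergence.

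**Discussion.** Our results relate to earlier work as follows.

(1) The examples in [10, 16] show that one step can separate two points. Theorem 3.1 prescribes the entire dynamics on an attracting set, up to the optimal order in $\theta$. Theorems 3.2 and 3.3 show that even approximate fixed points can be lost.

(2) Without the assumption $\mathcal D\ne\emptyset$, the strong convergence theorems of [7] have no general analogue asserting convergence to a compromise solution, whatever constant step sizes are chosen.

(3) When $M=H$, the step $E$ coincides with Tseng's forward–backward–forward step [20]. The results for $\mathcal P_2$ and $\mathcal P_3$ therefore also apply to that variant.

We have determined the order of $\mu_j(\lambda,\theta)$ in $\theta$ for fixed $\lambda$. We have not determined its best constant or its dependence on $\lambda$.
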